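\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\soft}{\mathbb{S}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A sharp threshold for the stopping time\\ of Lasso $\ell_1$ reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lasso $\ell_1$ reweighting is usually stopped when two consecutive iterates are closer than a tolerance $\delta$. This is known to happen within $O(\delta^{-2})$ iterations. In this note, we ask whether the exponent $2$ can be lowered when the iterates are bounded. For $n$ unknowns and a concave penalty of class $C^s$, $s\geq2$, we prove that it is optimal if and only if $n\geq s+2$. In particular, for $C^2$ penalties, four unknowns can force $\delta^{-2+\varepsilon}$ iterations, whereas three never need more than $\delta^{-3/2-o(1)}$. For $4\leq n\leq s+1$, we place the worst-case exponent between $1+\frac{n-3}{s-1}$ and $1+\frac{n-2}{s-1}$. All the results also hold for the iterative soft thresholding variant of the method.
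\end{abstract}

\section{Introduction}
Fosson \cite{fos18} used a biconvex functional to prove that Lasso $\ell_1$ reweighting converges numerically, which means that the distance between consecutive iterates tends to zero. The theorem allows general strictly concave penalties and guarantees that the usual stopping test is eventually passed. It gives no rate. We study which rates are possible.

We first recall the algorithms (Section \ref{sub:alg}) and what is known about their stopping time (Section \ref{sub:rev}). Our results are summarized in Section \ref{sub:co}.

\subsection{Lasso $\ell_1$ reweighting}\label{sub:alg}
Let $A\in\R^{m,n}$, $y\in\R^m$, $\lambda>0$, and let $g$ be concave and increasing on $\R_+=[0,\infty)$. The two algorithms of \cite{fos18} compute the weights $w_i(t)=g'(|x_i(t)|)$ and then set
\begin{align*}
\text{Algorithm 1:}\quad&x(t+1)\in\argmin_{x\in\R^n}\ \tfrac12\|y-Ax\|^2+\lambda\sum_{i=1}^nw_i(t)|x_i|,\\
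\text{Algorithm 2:}\quad&x(t+1)=\soft_{\lambda w(t)}\big[x(t)+\tau A^T(y-Ax(t))\big].
\end{align*}
Here $\soft$ is componentwise soft thresholding, $\tau>0$, $\tau\|A\|^2<1$, and norms are Euclidean. The \emph{stopping time} is
$$T(\delta)=\min\{t\geq1:\ \|x(t)-x(t-1)\|<\delta\}.$$

\subsection{Review of the literature and the rate problem}\label{sub:rev}
Under the Kurdyka--\L ojasiewicz (KL) property, bounded sequences generated by methods of this kind have finite length \cite{abs13,och15,yu19}, so that $T(\delta)=O(\delta^{-1})$. This covers the logarithmic penalty of \cite{can08} and the other usual choices, but not the whole class considered in \cite{fos18}.

Without KL, sufficient decrease gives $T(\delta)=O(\delta^{-2})$. For the difference-of-convex algorithm, of which Algorithm 1 is a special case as long as the signs of the iterates are fixed, the exponent $2$ was shown to be sharp by Abbaszadehpeivasti, de Klerk and Zamani \cite{abb24} and by Gratton and Toint \cite{gra26}; see \cite{car10} for steepest descent. To our knowledge, these are the closest earlier lower bounds. Their iterates move along a line, over a distance that diverges as $\delta\to0$, so they do not apply in the compact setting of \cite{fos18}. There are also oracle lower bounds in fixed dimension \cite{hol23,fix26}. They use arbitrary smooth functions of several variables, whereas here the only nonlinearity is one scalar function $g$.

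We borrow three ideas. Our lower bound imitates the nested cells of Whitney's function, which is not constant on a connected set of critical points \cite{whi35}. Our upper bounds start from Yomdin's quantitative Sard theorem \cite{yom83,yom04}. At the threshold that theorem is not enough, and we use discrete versions of the Lyapunov functions of Novick-Cohen and Pego \cite{nov91}; a closely related nonlocal flow is studied in \cite{par23}.

\subsection{Contribution}\label{sub:co}
We prove that the exponent $2$ is optimal for bounded iterates exactly when $n\geq s+2$. The slow instances have nearly orthogonal matrices, and their iterates converge. Each instance is slow for all small tolerances and for an open set of starting points. For $4\leq n\leq s+1$, we determine the exponent up to $1/(s-1)$.

Section \ref{sec:main} states the results and proves the upper bounds. Section \ref{sec:slow} builds the slow instances.

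\section{Problem statement and theoretical analysis}\label{sec:main}
For an integer $s\geq2$, let $\mathcal G_s$ be the set of $g\in C^s(\R_+)$ with $g'>0$ and $g''<0$. For either algorithm, let $P(n,s)$ be the supremum of $\limsup_{\delta\to0}\log T(\delta)/\log(1/\delta)$ over all bounded sequences that it generates with $n$ unknowns and $g\in\mathcal G_s$.

\begin{theorem}\label{th:low}
Let $n\geq4$ and $p<\min\{2,1+\frac{n-3}{s-1}\}$. There exist an invertible $A\in\R^{n,n}$, $y\in\R^n$, $g\in\mathcal G_s$, and a nonempty open set of starting points from which Algorithm 1 (with $\lambda=1$) and Algorithm 2 (with $\lambda=\tau=\frac12$) converge and satisfy
$$T(\delta)\geq\delta^{-p}\quad\text{for all sufficiently small }\delta.$$
The matrix $A$ can be taken arbitrarily close to the identity. On an interval containing all entries of the iterates, $g$ can be taken arbitrarily $C^s$-close to a minimax concave penalty $\alpha\xi-\frac12\xi^2$.
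\end{theorem}

\begin{theorem}\label{th:up}
Let $n\geq2$ and $g\in\mathcal G_s$. For every bounded sequence generated by either algorithm,
\begin{itemize}
\item[(i)] $T(\delta)=O(\delta^{-p})$ with $p=\min\{2,1+\frac{n-2}{s-1}\}$;
\item[(ii)] if $n=s+1$, then $T(\delta)=O\big(\delta^{-2+\frac1{s(s-1)}}\log\frac1\delta\big)$.
\end{itemize}
\end{theorem}

\begin{corollary}
For both algorithms and $n\geq2$, $P(n,s)=2$ if and only if $n\geq s+2$.
\end{corollary}

Three consequences deserve mention ahead of the proofs.

a) The steps are always square summable (Lemma \ref{le:desc}). By Theorem \ref{th:low}, no power smaller than $2$ need be summable, already for $n=4$ and $g\in C^2$. These instances satisfy all the hypotheses of \cite[Theorem 2]{fos18}.

b) If $g\in C^\infty$, Theorem \ref{th:up} gives $T(\delta)=O(\delta^{-1-\varepsilon})$ for every $\varepsilon>0$. This is almost the KL bound, without the KL assumption.

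c) Theorem \ref{th:low} extends to underdetermined systems: one appends columns of sufficiently small norm, whose coefficients stay at zero.

\subsection{Counting the steps}
In the rest of this section, constants may depend on the instance and on the bound on the iterates. Put $Q=A^TA$, $\Delta_t=x(t+1)-x(t)$, and
$$\cost(x)=\tfrac12\|y-Ax\|^2+\lambda'\sum_ig(|x_i|),$$
with $\lambda'=\lambda$ for Algorithm 1 and $\lambda'=\lambda/\tau$ for Algorithm 2.

\begin{lemma}\label{le:desc}
There is $c_0>0$ such that $\cost(x(t))-\cost(x(t+1))\geq c_0\|\Delta_t\|^2$. Moreover, $\partial_i\cost(x(t+1))=O(\|\Delta_t\|)$ whenever $x_i(t+1)\neq0$.
\end{lemma}
\begin{proof}
Write $x=x(t)$ and $x^+=x(t+1)$. The point $x^+$ minimizes a convex majorant $\mathcal M$ of $\cost$ with $\mathcal M(x)=\cost(x)$. It is obtained by replacing $g$ with its tangent at $|x_i|$ in the $i$th term and, for Algorithm 2, by replacing the Hessian $Q$ of the quadratic term, expanded at $x$, with $I/\tau$. The second claim follows from $\partial_i\mathcal M(x^+)=0$. For Algorithm 2, the first follows from the strong convexity of $\mathcal M$.

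For Algorithm 1, $g''<0$ implies that $\mathcal M(x^+)-\cost(x^+)$ is at least a constant times $\sum_i(|x_i^+|-|x_i|)^2$. The optimality conditions give $\mathcal M(x)-\mathcal M(x^+)\geq2\lambda\sum w_i|x_i|$, summed over the indices with $x_ix_i^+<0$. For those indices $|x_i^+-x_i|\leq2|x_i|+\big||x_i^+|-|x_i|\big|$. The claim follows because $x$ is bounded and $w_i$ is bounded away from zero.
\end{proof}

Step $t$ is a \emph{$\delta$-step} if $\delta\leq\|\Delta_t\|<2\delta$, and its \emph{endpoint} is $x(t+1)$. For $\delta\leq1$, put $r=\delta^{1/(s-1)}\geq\delta$ and divide $\R^n$ into grid cubes of side $r$. A \emph{face} is the set of vectors with a given sign pattern. The function $\cost$ is $C^s$ on the closure of each face.

\begin{lemma}\label{le:cube}
A grid cube contains the endpoints of $O(r/\delta)$ $\delta$-steps.
\end{lemma}
This follows from the next result, by Yomdin's Taylor approximation argument.
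\begin{theorem}[\cite{yom83,yom04}]\label{th:yom}
Let $\pi$ be a polynomial of degree at most $s$ on a cube of side $r$ in $\R^k$. The values of $\pi$ on $\{\|\nabla\pi\|\leq\gamma\}$ can be covered by $C(k,s)$ intervals of length $\gamma r$.
\end{theorem}
\begin{proof}[Proof of Lemma \ref{le:cube}]
On the part of the cube lying in a given face, let $\pi$ be a Taylor polynomial of $\cost$ of degree $s-1$. The error is $O(r^s)=O(\delta r)$ for the values and $O(\delta)$ for the gradients. By Lemma \ref{le:desc}, $\nabla\pi=O(\delta)$ at the endpoints. Their costs therefore lie in $O(1)$ intervals of length $O(\delta r)$. These costs are also $c_0\delta^2$-separated.
\end{proof}

We say that a family of steps has \emph{dimension at most $k$} if the endpoints of its $\delta$-steps meet $O(r^{-k})$ cubes. It then contains
\begin{equation}\label{eq:count}
O\big(\delta^{-1-\frac{k-1}{s-1}}\big)
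\end{equation}
$\delta$-steps. Suppose that the Hessian of $\cost$ along a $k$-dimensional face has rank at least $l$ on a compact subset of the closure of that face. The steps ending in the face and in this subset have dimension at most $k-l$. Indeed, $l$ components of the gradient locally form a submersion, and they are $O(r)$ at the endpoints.

\begin{proof}[Proof of Theorem \ref{th:up}(i)]
We prove that the bound holds for the total number of steps of length at least $\delta$. The exponent $2$ follows from Lemma \ref{le:desc}. If $Q$ is not diagonal, the Hessian never vanishes in an orthant, so the family of all steps has dimension at most $n-1$. We then sum \eqref{eq:count} over dyadic lengths. If $Q$ is diagonal, the algorithm splits into scalar algorithms, and \eqref{eq:count} applies to each with $k=1$.
\end{proof}

\subsection{The borderline dimension}
\begin{proof}[Proof of Theorem \ref{th:up}(ii)]
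Let $n=s+1\geq3$ and $\gamma=1/(s-1)$. Call a family of steps \emph{thin} if it has dimension at most $n-2$. It then contains $O(\delta^{-2+\gamma})$ $\delta$-steps, which is within the required bound.

If $Q$ is block diagonal after a permutation, the preceding proof applies to each block and gives the same count. Assume that it is not. Then all steps are thin, unless a principal submatrix of order $n-1$ is diagonal or $Q$ is diagonal plus rank one. In the latter case no off-diagonal entry vanishes, so the two exceptions exclude each other.

\smallskip\noindent\emph{Case 1: deleting the first row and column makes $Q$ diagonal.}
Here $Q_{1i}\neq0$ for all $i$, and the steps with $x_1(t+1)\neq0$ are thin. Consider a step with $x_1(t)\neq0=x_1(t+1)$. If $\|\Delta_t\|\leq\|\Delta_{t-1}\|$, we charge its length to the thin step $t-1$. Otherwise $\partial_1\cost(x(t))=O(\|\Delta_t\|)$. The endpoint is then within $O(\|\Delta_t\|)$ of one of two hyperplanes of $\{x_1=0\}$, so these steps are thin too.

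It remains to bound the steps within $\{x_1=0\}$. On this hyperplane, $\cost=\sum_{i\geq2}\cost_i(x_i)$ and $\mathcal M=\sum_{i\geq2}\mathcal M_i(x_i)$ are separable. For large $t$, no entry jumps between opposite signs. This follows from Lemma \ref{le:desc}, since $\Delta_t\to0$ and $\partial_i\cost$ jumps by $2\lambda'g'(0)$ at $x_i=0$. On a closed half-line containing $x_i(t)$ and $x_i(t+1)$ and bounded by $0$, the function $\mathcal M_i-\cost_i$ is convex and minimal at $x_i(t)$. Also, $\mathcal M_i$ is strictly convex and minimal at $x_i(t+1)$. Thus $\cost_i$ has negative slope along the step, and the Lipschitz function
$$V(x)=\sum_{i\geq2}\int_0^{x_i}\sgn\cost_i'(\xi)\,d\xi$$
decreases by $\|\Delta_t\|_1$. Hence the total length travelled before stopping is $O(1)$ plus a constant times the length of the thin steps. All steps before stopping have length at least $\delta$, so this total is $O(\delta^{-1+\gamma}\log\frac1\delta)$. Dividing by $\delta$ proves the claim.

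\smallskip\noindent\emph{Case 2: $Q=D+\varsigma\omega\omega^T$, with $D$ diagonal, $\varsigma=\pm1$, and all $\omega_i\neq0$.}
We have $\partial_i\cost=\omega_i(\psi_i(x_i)-\mu(x))$, where
$$\mu(x)=-\varsigma\,\omega^Tx,\qquad\psi_i(\xi)=\frac{D_i\xi-(A^Ty)_i+\lambda'\sgn(\xi)g'(|\xi|)}{\omega_i}.$$
For distinct $i,k,l$, the minor of the Hessian with rows $i,k$ and columns $i,l$ is $\varsigma\omega_i\omega_k\omega_l\psi_i'(x_i)$. If some $D_i\leq0$, it never vanishes, and all steps are thin. So assume that all $D_i>0$.

Put $\gamma_i=\omega_i^2/D_i$ and $\nu=\mu(x(t+1))$ for Algorithm 1. Put $\gamma_i=\tau\omega_i^2$ and $\nu=\mu(x(t))$ for Algorithm 2. A step within an open orthant satisfies
\begin{equation}\label{eq:flux}
\omega_i\Delta_{t,i}=\gamma_i(\nu-\psi_i),\qquad\psi_i:=\psi_i(x_i(t)).
\end{equation}
Call a step \emph{regular} if $\min_i|x_i(t+1)|>\|\Delta_t\|$ and, for all $i$, $|\psi_i'|\leq|\omega_i|/(2\gamma_i)$ along the step.

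The irregular steps are thin. For endpoints with a zero entry this was seen above. If an endpoint in an open orthant has $x_i=O(\delta)$, then $\partial_k\cost=O(\delta)$ also determines $x_l$ from the other entries up to $O(\delta)$. In the remaining case, for small $\delta$, one of the minors above is bounded away from zero.

For a nondecreasing $1$-Lipschitz function $\Theta$ with primitive $\widehat\Theta$, define
$$\cost_\Theta(x)=\sum_i\omega_i\int_0^{x_i}\Theta(\psi_i(\xi))\,d\xi+\varsigma\widehat\Theta(\mu(x)).$$
Then $\partial_i\cost_\Theta=\omega_i(\Theta(\psi_i)-\Theta(\mu))$. We claim that regular steps do not increase $\cost_\Theta$. Let $R(\xi)=\widehat\Theta(\xi)-\widehat\Theta(\nu)-\Theta(\nu)(\xi-\nu)$, which is convex and nonnegative. The increment of $\cost_\Theta$ is
$$\sum_i\omega_i\Delta_{t,i}\int_0^1\!\big[\Theta(\psi_i(x_i(t)+\sigma\Delta_{t,i}))-\Theta(\nu)\big]d\sigma+\varsigma\big[R(\mu(x(t+1)))-R(\mu(x(t)))\big].$$
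The last term can be positive only for Algorithm 1 with $\varsigma=-1$, or for Algorithm 2 with $\varsigma=1$. In both cases it equals $R(\nu-\sum_i\gamma_i(\nu-\psi_i))$. Moreover $\sum_i\gamma_i\leq1$, by $Q\succeq0$ and by $\tau\|Q\|<1$ respectively. By convexity, the last term is therefore always at most
$$\sum_i\gamma_iR(\psi_i)=\sum_i\gamma_i(\nu-\psi_i)\int_0^1\big[\Theta(\nu)-\Theta(\psi_i+\sigma(\nu-\psi_i))\big]d\sigma.$$
By \eqref{eq:flux}, the increment is at most
$$\sum_i\gamma_i(\nu-\psi_i)\int_0^1\big[\Theta(\psi_i(x_i(t)+\sigma\Delta_{t,i}))-\Theta(\psi_i+\sigma(\nu-\psi_i))\big]d\sigma.$$
Regularity gives $|\psi_i(x_i(t)+\sigma\Delta_{t,i})-\psi_i|\leq\frac\sigma2|\nu-\psi_i|$, which proves the claim. If $\Theta$ has slope one on an interval containing these arguments, the decrease is at least $\frac14\sum_i\omega_i^2\Delta_{t,i}^2/\gamma_i$.

Let $N_k$ be the number of regular $\delta$-steps with $\mu(x(t+1))\in[kr,(k+1)r)$. Let $\Theta(\xi)$ be $\xi-kr$ truncated to $[-Cr,Cr]$, where $C$ is a large constant. Then $\cost_\Theta$ has oscillation $O(r)$, and each of these $N_k$ steps lowers it by a constant times $\delta^2$.

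To control the irregular steps, we use $|\partial_i\cost_\Theta|\leq\min\{O(r),|\partial_i\cost|\}$. On the part of a step where $x_i$ has its final nonzero sign, $\partial_i\cost=O(\|\Delta_t\|)$. If $x_i\neq0$ on another part, then $\partial_i\cost=O(\|\Delta_{t-1}\|+\|\Delta_t\|)$ there, and $|x_i(t)|\leq\|\Delta_t\|$. In that situation step $t-1$ is irregular if it is the longer one, and we charge it instead. The total increase of $\cost_\Theta$ is thus at most a constant times
$$r+\sum_{t\text{ irregular}}\min\{\|\Delta_t\|^2,r\|\Delta_t\|\}=O\big(r^\gamma\log\tfrac1r\big).$$
It follows that
\begin{equation}\label{eq:n1}
N_k=O\big(\delta^{-2}r^\gamma\log\tfrac1r\big).
\end{equation}

Next, let $n_{i,k}$ be the number of grid intervals, within the range of the iterates, that contain a point with $|\psi_i-kr|\leq Cr$. Since $\psi_i$ is Lipschitz on each side of $0$, $\sum_kn_{i,k}=O(1/r)$. The first $s$ entries of $x$ and the value of $\mu$ determine the last entry. By Lemma \ref{le:cube} and $r/\delta=\delta^{-2}r^s$,
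\begin{equation}\label{eq:n2}
N_k=O\big(\delta^{-2}r^s\,n_{1,k}\cdots n_{s,k}\big).
\end{equation}
Take the geometric mean of \eqref{eq:n1} and \eqref{eq:n2} with weights $1-\frac1s$ and $\frac1s$. H\"older's inequality gives $\sum_kN_k=O(\delta^{-2}r^{1/s}\log\frac1r)$. Summing over dyadic lengths completes the proof.
\end{proof}

\section{A slow instance}\label{sec:slow}
\subsection{Reduction to gradient steps}
We call $z(t)$ an \emph{$(h,\eta)$-descent} for $f$ if
$$\|z(t+1)-z(t)+h\nabla f(z(t))\|\leq\eta h\|\nabla f(z(t))\|\quad\text{for all }t.$$

\begin{proposition}\label{pr:slow}
Let $q\in\{1,\dots,s-1\}$ and $p<1+\frac q{s-1}$. There exist $\eta_0>0$, $W\in\R^{2,q+1}$, scalar $C^s$ functions $\alpha_i,\beta_k$ with bounded derivatives of orders $1,\dots,s$, and a nonempty open set $\mathcal O\subset\R^{q+1}$ with the following properties. The function
$$f(z)=\sum_{i=1}^{q+1}\alpha_i(z_i)+\sum_{k=1}^2\beta_k((Wz)_k)$$
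has no critical point in $\mathcal O$. Every $(h,\eta)$-descent starting in $\mathcal O$, with $0<h,\eta\leq\eta_0$, stays in a fixed bounded set, converges, and has stopping time at least $\delta^{-p}$ for all small $\delta$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:low}]
We may assume $n\leq s+2$, since further unknowns can be added through an identity block with zero measurements. Take $q=n-3$ and a small $\sigma>0$. Rescale $W$ and the arguments of the $\beta_k$ so that $\|W\|\leq\sigma$. Then multiply $f$ by a small positive constant so that the derivatives of $\alpha_i,\beta_k$ are bounded by $\sigma$. Define $\widetilde\beta_k'=\beta_k'\circ(\mathrm{id}-\beta_k')^{-1}$, which inverts the Moreau envelope, and
$$\Phi(z,\xi)=\tfrac12\|\xi-Wz\|^2+\sum_i\alpha_i(z_i)+\sum_k\widetilde\beta_k(\xi_k),\qquad(z,\xi)\in\R^n.$$

Consider an iteration that subtracts $hS\nabla\Phi$ from $(z,\xi)$, where $h\leq\sigma$ and $S=I+O(\sigma)$. With $e=\xi-Wz+\beta'(Wz)$, we have
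$$\nabla_z\Phi=\nabla f(z)-W^Te,\qquad\nabla_\xi\Phi=e+O(\sigma\|e\|).$$
Suppose that $\|e\|\leq\gamma:=\|\nabla f(z)\|$. Then $z$ changes by $-h\nabla f+O(h\sigma\gamma)$. After the step, $\|e\|\leq(1-h+O(h\sigma))\gamma$ and $\|\nabla f\|\geq(1-O(h\sigma))\gamma$. So the inequality $\|e\|\leq\|\nabla f\|$ persists. From the open set $\{z\in\mathcal O,\ \|e\|<\|\nabla f\|\}$, the sequence $z(t)$ is therefore a descent to which Proposition \ref{pr:slow} applies. As $\nabla f(z(t))\to0$, the pair $(z(t),\xi(t))$ converges. It stays in a cube $[-R,R]^n$ independent of $\sigma$.

Write $\Phi(x)=\frac12x^THx+\sum_k\varphi_k(x_k)$. Put $\bar x_k=4kR$ and $\alpha=(4n+2)R+2$. Let $\kappa$ be a smooth cutoff equal to $1$ on $[-R,R]$ and supported in $(-2R,2R)$. On $[0,\alpha-1]$, define $g$ by $g(0)=0$ and
$$g'(\xi)=\alpha-\xi+\sigma\sum_k(\kappa\varphi_k')(\xi-\bar x_k),$$
and extend it to an element of $\mathcal G_s$. Let $A=(I+\sigma H)^{1/2}$ and $A^Ty=\alpha\mathbf 1+\sigma H\bar x$. On $\bar x+[-R,R]^n$,
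$$A^T(Ax-y)+g'(x)=\sigma\nabla\Phi(x-\bar x).$$
Translate the iteration above by $\bar x$, so that all its entries are positive. For $h=\sigma$ and $S=(A^TA)^{-1}$, it satisfies the optimality conditions of the strictly convex Lasso in Algorithm 1. For $h=\sigma/2$ and $S=I$, it is Algorithm 2. Its steps are at least as long as those of $z(t)$.
\end{proof}

\subsection{Definition of the function}
We use coordinates $u,\ell_1,\dots,\ell_q$. We call $u$ the \emph{hub} and the $\ell_i$ the \emph{leaves}.

The mechanism is the following. The hub stops at about $K$ sites. On reaching each one, it pushes one leaf back by a distance of order $N=K^q$. That leaf then advances through about $N$ sites of its own, and between any two of them it drags the hub back. Each time the hub returns, it crosses a box where all these forces vanish. There the process repeats, $K$ times smaller and with the next leaf.

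Put $c=1/(100q(q+40))$ and $E=4/c$. Choose, in this order, a large integer $\Pi$, a small $\theta_0>0$, and a large integer $K$. Both $\Pi$ and $\theta_0$ depend only on $q$. Until the end of Section \ref{sub:trav}, constants in $O(\cdot)$ depend only on $q$, and not on $\Pi,\theta_0,K$. Set
$$N=K^q,\quad B=2EN,\quad G=10B/c,\quad\theta=\theta_0K^{1-s},\quad L_k=(10+q-k)K^k.$$
Since $\theta N\leq\theta_0$, we may assume $\theta G\leq10^{-3}$. Define
$$\rho=u+\frac1N\sum_i\ell_i,\qquad\chi=u+c\sum_i\ell_i,\qquad z=\Big(\ell_1,\dots,\ell_q,\frac\chi{\sqrt{1-qc^2}}\Big).$$
In terms of the forces $F_0=-\partial_uf$ and $F_i=-\partial_{\ell_i}f$, the Euclidean gradient flow in $z$ reads
\begin{equation}\label{eq:dyn}
\dot u=F_0-c\sum_iF_i,\qquad\dot\ell_i=F_i-cF_0.
\end{equation}

Choose smooth functions with the values below, monotone between consecutive intervals:
$$\begin{array}{c|ccccccc}
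u&\leq-51&[-50,-15]&[-14,-5]&[-4,-3]&[-2,5]&[6,7]&\geq8\\\hline
a(u)&5B&2B&5B&10&0&-3&5B
\end{array}$$
$$\begin{array}{c|cccc}
\rho&[-21,-19]&[-18,2]&[3,8]&[9,\Pi-22]\\\hline
b(\rho)&-3B&0&1&20
\end{array}$$
$$\begin{array}{c|ccc}
\ell&\leq-11-q&[-10-q,22]&\geq23\\\hline
e(\ell)&E&0&E
\end{array}$$
The function $b$ is $\Pi$-periodic. For $1\leq k\leq q$, the \emph{barrier} $\Gamma_k$ is smooth and $\Pi K^k$-periodic, with values in $[0,G]$. It equals $0$ on $[1-L_k,30K^k]$ and $G$ on $[30K^k+1,\Pi K^k-L_k]$.

Let $M=\lfloor K/(100q\Pi)\rfloor$, and let $\mathcal D$ be the set of nonnegative integers whose base-$K$ digits are at most $M$. The \emph{sites} of level $j\geq0$ are the points of $-\Pi\mathcal D$ with absolute value at most $K^{j-\sqrt j}$. Let $a_j$ and $e_j$ be $a$ and $e$, with the argument measured from the nearest site of level $j$. Their derivatives are bounded uniformly in $j$.

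At level $j$, the \emph{age} of leaf $i$ is the number $k(i,j)\in\{1,\dots,q\}$ congruent to $i+j$ modulo $q$. The leaf of age $q$ is \emph{active}, and its index is $i_j$. We define $f$ by
\begin{equation}\label{eq:f}
\begin{split}
-df=\sum_{j\geq0}\theta^j\Big[&a_j(K^ju)\,du+b(K^j\rho)\,d\rho\\
&+e_j(K^j\ell_{i_j})\,d\ell_{i_j}+\sum_i\Gamma_{k(i,j)}(K^j\ell_i)\,d\ell_i\Big].
\end{split}
\end{equation}
Since $\theta K^{s-1}<1$, $f$ has the form and regularity required in Proposition \ref{pr:slow}, with $Wz=(u,\rho)$.

At level $j$ we measure lengths in units of $K^{-j}$. A \emph{box} of level $j$ has a center whose hub coordinate lies in $-\Pi K\mathcal D$ and whose leaf of age $k$ lies in $-\Pi K^k\mathcal D$. Relative to the center, the box and its \emph{entrance} are given by
\begin{align*}
\text{box:}\quad&|u|\leq K,&&-L_k-1\leq\ell_i\leq21K^k;\\
\text{entrance:}\quad&-0.9K\leq u\leq-0.8K,&&-L_k-\tfrac12\leq\ell_i\leq20K^k,
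\end{align*}
where $k$ is the age of leaf $i$. We write $\ell$ for the active leaf, measured from the center.

The box contains at most $M+1$ sites for the hub, all in $[-0.01K,0]$. It contains at most $(M+1)^q$ sites for the active leaf, all in $[-0.02N,0]$. For $k\in\mathcal D$, the fractional part of $k/N$ is at most $M/(K-1)$. Also, the inactive leaves have ranges $O(N/K)$. Therefore, if $u$ is measured from a hub site and $\rho$ is shifted by a suitable multiple of $\Pi$,
\begin{equation}\label{eq:rho}
|\rho-u-\ell/N|\leq0.1.
\end{equation}

Each pair consisting of a hub site and a leaf site in the box defines a \emph{child}. This is the box of level $j+1$ whose center is obtained by moving these two coordinates of the center to the two sites. A child is contained in its parent. By the tables and \eqref{eq:rho}, term $j$ of \eqref{eq:f} vanishes on it. We only use descendants of the level-$0$ box centered at the origin. On such a box of level $j$, all terms of index less than $j$ vanish.

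\subsection{Traversal of a box}\label{sub:trav}
In a box of level $j$, we measure forces in units of $\theta^j$ and let an iteration last $h(K\theta)^j$ units of time. A dot now denotes an increment divided by this duration. For an $(h,\eta)$-descent, we define $F$ by \eqref{eq:dyn}. Take $\eta_0$ so small that, at every level, $F$ differs from the true force by at most $\theta$, all increments are less than $1/(1000K)$, and $-\dot f$ is at least a constant times $\|F\|^2$. This is possible because the forces are $O(N)$, $K\theta<1$, and $\nabla f$ is Lipschitz.

\begin{lemma}\label{le:trav}
Suppose that the descent is in the entrance of a box with finitely many descendants. It then stays in the box until $u$ exceeds $K$, which happens in finite time. At that time, $-L_k-1\leq\ell_i\leq20K^k+K$ for all leaves. Meanwhile, it reaches the entrance of every child and traverses it, in increasing lexicographic order of the sites. Outside these traversals, $\|F\|\geq\theta$.

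If only the last child has infinitely many descendants, the descent behaves in the same way until it reaches the entrance of that child, which it does in finite time.
\end{lemma}

\begin{proof}
We use induction on the height of the tree of descendants. The same argument then proves the last assertion. All estimates are made up to the first exit from the box, and they show that this exit occurs at $u=K$.

Let $\Gamma^{(i)}$ and $\Gamma^{(i)}_+$ be the barriers of levels $j$ and $j+1$ acting on leaf $i$, and let $F_*$ be the force on the active leaf. By \eqref{eq:f},
\begin{equation}\label{eq:forces}
F_0=a_j+b+\zeta,\qquad F_i=\Gamma^{(i)}+\theta\Gamma^{(i)}_++\mathbf 1_{i=i_j}e_j+\frac bN+O(\theta),
\end{equation}
where $|\zeta|\leq6\theta B$. Moreover, $\zeta\geq\theta B$ when the hub is at a distance between $\frac12$ and $11$ from a site, because there $a_{j+1}=5B$. Both barriers vanish for an inactive leaf with $\ell_i\geq0$. Since $\dot\ell_i>0$ when $\ell_i\leq-L_k$, no leaf leaves the box from below.

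We use the coordinates $Y_i=\ell_i+cu$ and $Z_i=\ell_i+c\chi/(1-qc^2)$. By \eqref{eq:dyn},
\begin{equation}\label{eq:aux}
\dot\chi=(1-qc^2)F_0,\qquad\dot Y_i=F_i-c^2\sum_{l=1}^qF_l,\qquad\dot Z_i=F_i.
\end{equation}
While the hub stays within $O(1)$ of a site, increments of $Z_*=Z_{i_j}$ equal a fixed multiple, at least $1$, of those of $\ell$, up to $O(N/K)$.

To remove the barriers from the equation of the hub, put
$$U=u+c\sum_i\min\{\ell_i+L_{k(i,j)}-2,\,0\}.$$
Then $|U-u|\leq10^{-3}$ and
\begin{equation}\label{eq:U}
\dot U=\Big(1-c^2\sum_i\vartheta_i\Big)F_0-c\sum_i(1-\vartheta_i)F_i
\end{equation}
for some $\vartheta_i\in[0,1]$, with $\vartheta_i=1$ whenever $\Gamma^{(i)}\neq0$. The \emph{drag} $c\sum_i(1-\vartheta_i)F_i$ is always $O(1)$. If $b\geq0$, it lies in $[-0.1,4.1]$. If also $e_j=E$ and $\ell\geq-9N$, it is at least $3.9$.

We now follow the motion. Near a hub site, $u$ and $U$ are measured from that site.

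\smallskip\noindent\emph{1. Transit.}
Between hub sites, $a_j=5B$ and $F_0\geq2B-1$. Thus $\dot U\geq B$, and every leaf with $\Gamma^{(i)}=0$ moves backward. This continues until the hub leaves the box on the right, or passes $u=-52$ at the next site. The active leaf arrives with $\ell\leq20N$, by the entrance condition or by Step 6.

\smallskip\noindent\emph{2. Reset of the active leaf.}
This phase lasts until $u>-5$. For $u\leq-45$ we have $b=20$ and $\dot U>0$, so $u\geq-53$ throughout.

Suppose that $F_0<B/2$. Then $b<-B$ and $a<4B$, so $\rho\geq-22$ and $u<-14$. By \eqref{eq:rho}, $\ell>-9N$, and \eqref{eq:forces} gives $F_*\leq-1$. Hence $\|F\|\geq1$ during the whole phase.

The oscillation of $f$ in this part of the box is $O(N)$: forces of order $N$ act over distances $O(1)$, and the other forces are $O(1)$ and act over distances $O(N)$. So the phase lasts $O(N)$, and the time spent with $F_0\geq B/2$ is $O(1/N)$. The positive increments of $Z_*$ therefore add up to $O(1)$. Consequently $\ell$ increases by at most $O(N/K)$ on any subinterval of the phase.

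At some step, $\rho$ crosses $-20$ upward. Since $\dot\rho\leq F_0+O(1)$ and $b=-3B$ at that step, we have $a>2B$. As $\ell\leq21N$, \eqref{eq:rho} gives $u>-50$, and so $u>-15$. Thus $\ell\leq-4.9N$ at that step, and $\ell\leq-4N$ at the end of the phase.

An inactive leaf with $\ell_i\geq0$ has $\dot Y_i\leq O(1/N)$. Hence $\max\{\ell_i,0\}$ grows by $O(1)$ during the phase.

Afterwards $b=0$ and $a\geq10$, so $\dot U\geq1$ until $U\geq-3.5$. This takes at most two units of time, during which leaves with $\Gamma^{(i)}=0$ have $\dot\ell_i\leq O(1)$. From then on, as long as $\ell\leq N$,
\begin{equation}\label{eq:hold}
-4\leq u\leq6.5,\qquad0\leq b\leq1,\qquad|F_0|\leq12.
\end{equation}
Indeed, the first bound implies the others by \eqref{eq:rho}. It persists because \eqref{eq:U} is positive for $u\in[-4,-3]$ and negative for $u\in[6,7]$.

\smallskip\noindent\emph{3. Run of the active leaf.}
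Where $e_j=E$, we have $\dot\ell\geq E-1$, and also $\dot\ell\leq E+1$ off the barrier. The leaf advances until it is $12+q$ short of its next site or, if no site remains, until $\ell>N$. The last $\Pi/2$ units of this run take time at least $\Pi/(3E)$.

During that time, $\dot U\leq-2$ whenever $u\geq-2$. For large $\Pi$, the run therefore ends with $u\leq-1.5$.

Throughout the run, an inactive leaf with $\ell_i\geq0$ has $\dot Y_i\leq-c^2E/2=-2c$. If it starts at $\ell_i^0$, it stays below $\max\{2,\ell_i^0+1\}$ and ends below
\begin{equation}\label{eq:back}
\max\Big\{2,\ \ell_i^0+1-\frac{2c\Pi}{3E}\Big\}.
\end{equation}
Steps 1, 2, 4, 5 and 6 raise the bound $20K^k$ on an inactive leaf by at most $O(1)$ between consecutive runs. We fix $\Pi$ so large that \eqref{eq:back} restores $\ell_i\leq20K^k$ at the end of every run.

\smallskip\noindent\emph{4. Entry into a child.}
In Steps 4 and 5, $\ell$ is measured from the leaf site. It stays above $-13-q$, since $\dot\ell>0$ where $e_j=E$.

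Until $u>-0.9$, we have $b=0$ and $F_0\geq\theta B$. Every leaf with $\ell_i\geq0$, including the active one, has $\dot\ell_i\leq O(\theta)-c\theta B<0$. So the upper bounds for the entrance of the child hold. Since $\chi$ increases at a rate bounded below, $u$ passes $-0.9$ in finite time.

At that step, $\dot u>0$ and $F_0\leq6\theta B$. If some $\Gamma_+^{(i)}$ were equal to $G$, then \eqref{eq:dyn} would give $\dot u\leq6\theta B-c\theta G+O(\theta)<0$. So the lower bounds hold too, and the descent is in the entrance of the child.

By induction, it leaves the child at $u=1$, up to one step. Then $\ell\leq21$, and the inactive leaves satisfy $\ell_i\leq20K^k+1$.

\smallskip\noindent\emph{5. Departure from the leaf site.}
This phase lasts until $\ell>24$, when the next run begins. Write $[X]$ for the change of a quantity $X$ since the start of the phase. Let $C_1\theta/2$ bound the $O(\theta)$ terms in \eqref{eq:forces}. We first restrict attention to elapsed times at most $1/(C_1\theta)$.

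An inactive leaf with $[\ell_i]\geq1$ is beyond the barrier of the child, so $\dot\ell_i-\dot\ell=F_i-F_*\leq C_1\theta$. Since $\ell\in[-13-q,24]$, we obtain $[\ell_i]\leq q+40$ for all leaves. Thus $[\chi]\leq6$ by \eqref{eq:hold}. Also $[Z_i]\geq-1$, which gives $[\ell_i]\geq-2$. By the choice of $c$,
$$\big|[\chi]-[u]\big|\leq0.01.$$

For $\frac12\leq u\leq5$ we have $F_0\geq\theta B$. It follows that $\min\{[\chi],3.5\}$ never decreases, that $u\geq0.9$ throughout, and that the time spent with $u\leq4$ is $O(1/(\theta N))$.

For $u>4$ we have $b=1$, so $\dot Z_*=F_*\geq1/(2N)$. At other times $\dot Z_*\geq-C_1\theta$. As $[Z_*]=O(1)$, the time spent with $u>4$ is $O(N)$.

The total time is $O(\theta_0+1/N)/\theta$, which is less than $1/(2C_1\theta)$. So the phase ends within the time considered, and the inactive leaves advance by at most $q+40$.

\smallskip\noindent\emph{6. Release of the hub.}
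Steps 3--5 repeat until $\ell>N$. We follow the motion from then until $U>10$. We still have $b\geq0$ and $u\geq-4$.

While $\ell\geq N/2$, we have $\dot Z_*\geq E-1$. So $\ell$ cannot decrease by more than $O(N/K)$, and this inequality persists. Inactive leaves with $\ell_i\geq0$ again have $\dot Y_i<0$.

If the phase has not ended earlier, $\ell$ reaches $15N$. From then on $\rho\geq9$, $b=20$, $F_0\geq16$, and $\dot U\geq1$. The phase ends within $15$ more units of time, with $\ell\leq16N$. The motion returns to Step 1.

\smallskip
Outside the children, the inactive leaves have stayed below $20K^k+O(1)$, and the active one below $21N$. In transit, the active leaf is below $20N$. This proves the confinement and the bounds at the exit. Finally, each phase had $\|F\|\geq\min\{1,\theta B,1/(2N)\}\geq\theta$.
\end{proof}

\subsection{Counting the iterations}
\begin{proof}[Proof of Proposition \ref{pr:slow}]
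We return to the original units, and constants may now depend on $K$ and $h$. Let $\mathcal B_i$ be the box of level $i$ centered at the origin. Its last child is $\mathcal B_{i+1}$. Let $\mathcal O$ be the interior of the entrance of $\mathcal B_0$, where $F_0>0$.

Every other child of $\mathcal B_i$ has a center coordinate at most $-\Pi K^{-i}$, and so do all its descendants. For $j>i^2$, there is no site of level $j$ that far from the origin. Since each coordinate needs a site at least once every $q$ levels, these descendants have level at most $i^2+q$.

By Lemma \ref{le:trav}, the descent reaches the entrance of each $\mathcal B_i$ at a finite time $t_i$, and it stays in $\mathcal B_i$ until $t_{i+1}$. It therefore converges to the origin. Moreover, all steps before $t_{i+1}$ have length at least $c_1\theta^{i^2}$, for some $c_1>0$.

All coordinates of points in $\mathcal B_i$ are at most $K^{q+1-i}$ in absolute value. Put $J=(i-q-1)^2$. For large $i$, the descendants of $\mathcal B_i$ of level less than $J$ have the full number $(M+1)^{q+1}$ of children. Traversing a box of level $J$ takes at least a constant times $(K\theta)^{-J}$ iterations. Counting these boxes within one child other than $\mathcal B_{i+1}$ gives
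$$t_{i+1}\geq\Big(\frac{(M+1)^{q+1}}{K\theta}\Big)^{i^2-O(i)}.$$
Given $\delta$, choose the largest $i$ with $c_1\theta^{i^2}\geq\delta$. The stopping time is at least $t_{i+1}$. Hence
$$\liminf_{\delta\to0}\frac{\log T(\delta)}{\log(1/\delta)}\geq1+\frac{\log\big((M+1)^{q+1}/K\big)}{\log\big(K^{s-1}/\theta_0\big)}.$$
As $K\to\infty$ with $\Pi$ and $\theta_0$ fixed, the right-hand side tends to $1+\frac q{s-1}>p$.
\end{proof}

\section{Conclusions}
We have shown that, for Lasso $\ell_1$ reweighting with bounded iterates, the exponent in the bound $O(\delta^{-2})$ is optimal exactly when the number of unknowns exceeds the smoothness of the penalty by at least two. The soft thresholding variant has the same threshold. The exact value of $P(n,s)$ for $3\leq n\leq s+1$ remains open. The matrix in Theorem \ref{th:low} depends on $p$, and we do not know whether a single instance can have $T(\delta)=\delta^{-2+o(1)}$.

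\end{document}
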